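\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cH{\mathcal{H}}
\def\cV{\mathcal{V}}
\def\cB{\mathcal{B}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Approximate Null Controllability of Degenerate Wave Equations at the Critical Exponent: Sharp Time and Cost for Data Supported Away from the Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equation $w_{tt}-(x^\alpha w_x)_x=0$ on $(0,1)$, controlled at $x=1$, loses null controllability at $\alpha=2$. We measure this loss for initial values in the unit ball of the energy space that vanish on a fixed interval $(0,\delta)$. First, the smallest final state that can be guaranteed in time $T$ has squared $L^2\times H^*_\alpha$ norm asymptotic to $4\log(1/\delta)\,(4/T+\alpha-2)$. Here $\alpha\to2$, $T\to\infty$, and $4/(2-\alpha)-T\to\infty$ if $\alpha<2$. Thus, for $\alpha=2$, accuracy $\eps$ takes a time asymptotic to $16\log(1/\delta)\eps^{-2}$. Next, for $\alpha=2$ and times longer than this by a fixed factor, we find the exact exponential rate of the control cost, which is a complete elliptic integral. With unrestricted time the cost is $\delta^{-(\pi+o(1))/\eps^2}$. Finally, for each $\alpha>2$ we construct smooth initial values of which no control, in any time, removes more than a prescribed small fraction.
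\end{abstract}

\section{Introduction and main results}

Let $T>0$ and $\alpha\ge 3/2$. We study the boundary control system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
w_{tt}-(x^\alpha w_x)_x=0 & (x,t)\in(0,1)\times(0,T),\\[1mm]
(x^\alpha w_x)(0,t)=0,\quad w(1,t)=\theta(t) & t\in(0,T),\\[1mm]
w(x,0)=w_0(x),\quad w_t(x,0)=w_1(x) & x\in(0,1),
\end{array}\right.
\end{equation}
with control $\theta\in L^2(0,T)$. Let $H^1_\alpha$ be the space of locally absolutely continuous functions $u$ on $(0,1]$ with $u(1)=0$ and
$$\|u\|_{H^1_\alpha}^2=\int_0^1\big(|u|^2+x^\alpha|u_x|^2\big)dx<\infty,$$
and let $H_\alpha^*$ be its dual. The state space $\cH=L^2(0,1)\times H^*_\alpha$ and the energy space $\cV=H^1_\alpha\times L^2(0,1)$ carry the Hilbert product norms. Functions are complex-valued, and $\langle\cdot,\cdot\rangle$ is the bilinear pairing that extends $\int fg$.

Solutions are understood by transposition. In particular, the final state is determined by
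\begin{equation}\label{transp}
\Big[\langle w_t,v\rangle-\langle w,v_t\rangle\Big]_{t=0}^{t=T}=-\int_0^T\theta(t)v_x(1,t)\,dt,
\end{equation}
where $v$ runs over the \emph{free solutions}, that is, the solutions with zero control and data in $\cV$. For every $\alpha$, a multiplier supported near $x=1$ bounds $\|v_x(1,\cdot)\|_{L^2(0,T)}$ by the $\cV$ norm of the data, so (\ref{transp}) makes sense.

Put $T_\alpha=4/(2-\alpha)$ for $\alpha<2$, and $T_\alpha=+\infty$ for $\alpha\ge2$. Zhang and Gao \cite{ZG} proved that (\ref{sys}) is null controllable for $T>T_\alpha$ and is not null controllable for $T<T_\alpha$. Our aim is to find how much of their positive result survives near $\alpha=2$. Fix $\delta\in(0,1)$, and set
$$\ell=\log(1/\delta),\qquad \cB=\big\{Y=(w_0,w_1)\in\cV\ \big|\ \|Y\|_\cV\le1,\ Y=0\text{ on }(0,\delta)\big\}.$$
The best accuracy that can be guaranteed on $\cB$ in time $T$ is
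$$\cR_\alpha(T)=\sup_{Y\in\cB}r_T(Y),\qquad\text{where}\quad r_T(Y)=\inf_{\theta\in L^2(0,T)}\|(w(T),w_t(T))\|_\cH.$$
For $\alpha=2$, the cost of accuracy $\eps$ is
$$K(\eps,T)=\sup_{Y\in\cB}\ \inf\big\{\|\theta\|_{L^2(0,T)}\ \big|\ \|(w(T),w_t(T))\|_\cH\le\eps\big\},$$
with $\inf\emptyset=\infty$. Taking real and imaginary parts shows that $\cR_\alpha$ and $K$ do not change if only real data and controls are allowed. We write $f\sim g$ when $f/g\to1$.

\medskip

Our first result is a single formula valid on both sides of the critical exponent.

\begin{theorem}\label{t1}
Let $\alpha\to2$ and $T\to\infty$ in such a way that $T_\alpha-T\to+\infty$. Then
\begin{equation}\label{law}
\cR_\alpha(T)^2\sim4\ell\Big(\frac4T+\alpha-2\Big).
\end{equation}
In particular, $\cR_2(T)^2\sim16\ell/T$ as $T\to\infty$.
\end{theorem}

The second result gives the cost at $\alpha=2$ in terms of the complete elliptic integral
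$$B(\kappa)=\int_0^{\pi/2}\frac{\cos^2\phi}{\sqrt{1-\kappa^2\sin^2\phi}}\,d\phi,$$
which increases continuously from $B(0)=\pi/4$ to $B(1)=1$.

\begin{theorem}\label{t2}
Let $\alpha=2$, and let $T=T(\eps)$ satisfy $\eps^2T\to t_0\in(0,\infty]$ as $\eps\to0$.

\smallskip\noindent
$(1)$ If $t_0<16\ell$, then $K(\eps,T)=\infty$ for all small $\eps$.

\smallskip\noindent
$(2)$ If $16\ell<t_0\le\infty$, then
$$\lim_{\eps\to0}\eps^2\log K(\eps,T)=4\ell\,B\big(\sqrt{16\ell/t_0}\big).$$

\noindent
$(3)$ With no restriction on the time, $\displaystyle\lim_{\eps\to0}\eps^2\log\inf_{T>0}K(\eps,T)=\pi\ell$.
\end{theorem}

For $\alpha>2$, neither time nor cost can make the final state arbitrarily small.

\begin{theorem}\label{t3}
Let $\alpha>2$ and $\eta\in(0,1)$. There is a nonzero $Y\in C_0^\infty(\delta,1)^2$ such that
$$\|(w(T),w_t(T))\|_\cH\ge(1-\eta)\|Y\|_\cH\qquad\text{for all }T>0\text{ and all }\theta\in L^2(0,T).$$
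Moreover, $\inf_{T>0}\cR_\alpha(T)^2\sim4\ell(\alpha-2)$ as $\alpha\downarrow2$.
\end{theorem}

\begin{remark}
For $\alpha<2$, the right side of $(\ref{law})$ is $16\ell(1/T-1/T_\alpha)$, which vanishes at the controllability time of \cite{ZG}. For $\alpha=2$, waiting longer saves little: the rate of the cost falls only from $4\ell$, near the minimal time, to $\pi\ell$.
\end{remark}

\begin{remark}
Both restrictions in $\cB$ are needed for $\cR_2(T)\to0$. Without the support condition, the translated bumps used in \cite{ZG} keep $\cR_2(T)$ bounded below. If the data are normalized in $\cH$ instead of $\cV$, Proposition $\ref{plow}$ with $k\to\infty$ does the same.
\end{remark}

Control from the degenerate endpoint, for $0<\alpha<1$, was studied by Gueye \cite{G}. Control from the nondegenerate endpoint was treated in \cite{ZG} and, for general coefficients, by Alabau-Boussouira, Cannarsa and Leugering \cite{ACL}. Singular potentials were added in \cite{AMS}. For $\alpha\ge2$, both \cite{ZG} and \cite{ACL} disprove observability by passing to a wave equation with a potential on a half-line, and both note that the potential equals $1/4$ when $\alpha=2$. This observation is our starting point.

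The closest earlier work is that of Fardigola \cite{F1,F2}. She gave criteria for exact and approximate controllability, at a given time and at a free time, of $W_{tt}=W_{XX}-m^2W$ on a half-line and of degenerate equations that reduce to it. The qualitative fact that a mass $m>0$ gives approximate controllability at a free time, while $m=0$ does not, is hers. A related dichotomy is due to Bessonov and Denisov \cite{BD}: part of a wave on a Krein string stays near its front for arbitrarily large times exactly when the Szeg\H{o} condition holds. We therefore do not claim the qualitative contrast between $\alpha=2$ and $\alpha>2$ as new. Our contribution is the matching upper and lower bounds, with their constants. For nondegenerate waves on compact domains and a fixed, sufficiently large time, the cost of approximate controllability is at most $e^{C/\eps}$; see \cite{LL}, and also \cite{Rob,FO}. We know of no earlier rate, for the time or the cost, for (\ref{sys}) with $\alpha=2$.

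The following picture explains (\ref{law}). In the travel-time variable $X$ there is a potential $M(X)\geq0$, and a packet of frequency $k$ moves with speed $\sqrt{1-M/k^2}$. A packet in $\cB$ has a head start of at most about $\ell$ over the front emitted by the control, which moves with speed $1$. The packet can be cancelled when the front overtakes it before time $T/2$, that is, when $\int_0^{T/2}M\,dX>2\ell k^2$. A packet of unit energy that escapes has size $1/k$ in $\cH$.

Section 2 reduces the problem to an equation with a potential. Theorems \ref{t1} and \ref{t3} are proved in Section 3, and Theorem \ref{t2} in Section 4.

\section{Reduction of degenerate wave equations}

As in \cite{ZG,ACL}, set
$$X=\int_x^1s^{-\alpha/2}ds\in I=(0,X_*),\qquad X_*=T_\alpha/2,\qquad W(X,t)=x^{\alpha/4}w(x,t).$$
Then (\ref{sys}) becomes
\begin{equation}\label{W}
W_{tt}-W_{XX}+M(X)W=0,\qquad W(0,t)=\theta(t),
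\end{equation}
where
\begin{equation}\label{M}
M(X)=\frac{c_\alpha}{(1-\beta X)^2},\qquad c_\alpha=\frac{\alpha(3\alpha-4)}{16}>0,\qquad\beta=\frac{2-\alpha}2.
\end{equation}
The map $w\mapsto W$ is unitary from $L^2(0,1)$ onto $L^2(I)$, whose norm we denote by $\|\cdot\|$. For $w\in C_0^\infty(0,1)$, an integration by parts gives
$$\int_0^1x^\alpha|w_x|^2dx=q(W):=\int_I\big(|W_X|^2+M|W|^2\big)dX.$$
Such $w$ are dense in $H^1_\alpha$. Indeed, bounded functions are dense by truncation, and cutting off a bounded function at the scale $x\approx r$ produces an error of squared norm $O(r^{\alpha-1})+o(1)$. Hence $H^1_\alpha$ is identified isometrically with the completion $V$ of $C_0^\infty(I)$ for the norm $(\|W\|^2+q(W))^{1/2}$. We keep the symbols $\cH$, $\cV$, $\cB$ in the new variables. The support condition in $\cB$ becomes $\operatorname{supp}Y\subset[0,R]$, where $R=\int_\delta^1s^{-\alpha/2}ds$.

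We call a potential \emph{admissible} if it is smooth and nonnegative on $[0,X_*)$, and both $M$ and $|M'|$ are monotone. The potential (\ref{M}) is admissible. Lemma \ref{dual}, Propositions \ref{pup} and \ref{plow}, and Theorem \ref{gen} hold for all admissible potentials.

Let $A\ge0$ be the self-adjoint operator of the form $q$ on $V$, and let $\Lambda=A^{1/2}$. Free solutions satisfy $v_{tt}+Av=0$ and conserve $e(v)=q(v)+\|v_t\|^2$. For $Y=(W_0,W_1)$ put
$$\Omega(Y,v)=\langle W_1,v(0)\rangle-\langle W_0,v_t(0)\rangle.$$
Then (\ref{transp}) reads
\begin{equation}\label{transp2}
\langle W_t(T),v(T)\rangle-\langle W(T),v_t(T)\rangle=\Omega(Y,v)+\int_0^T\theta(t)v_X(0,t)\,dt.
\end{equation}
From now on, $\tau=T/2$.

\begin{lemma}\label{dual}
Assume $\tau<X_*$. Let $\cN_T$ be the set of free solutions with $\|(v(T),v_t(T))\|_\cV\le1$ and $v(\cdot,\tau)=v_t(\cdot,\tau)=0$ on $(0,\tau)$. Then
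$$r_T(Y)=\sup_{v\in\cN_T}|\Omega(Y,v)|.$$
\end{lemma}

\begin{proof}
The final states form an affine subspace of $\cH$, and $r_T(Y)$ is its distance from the origin. The left side of (\ref{transp2}) identifies $\cV$ isometrically with the dual of $\cH$. By the Hahn--Banach theorem, $r_T(Y)$ is the supremum of $|\Omega(Y,v)|$ over the free solutions with $\|(v(T),v_t(T))\|_\cV\le1$ and $v_X(0,\cdot)=0$ on $(0,T)$.

The potential is bounded on the triangle $\{X\ge0,\ X+|t-\tau|\le\tau\}$. The local energy inequality, with $X$ as evolution variable, shows that $v_X(0,\cdot)=0$ on $(0,T)$ if and only if $v=0$ in this triangle. With $t$ as evolution variable, it shows that $v=0$ in the triangle if and only if $v(\cdot,\tau)=v_t(\cdot,\tau)=0$ on $(0,\tau)$.
\end{proof}

\section{Accuracy of controls near the critical exponent}

Complex frequencies are written $z=\omega+iy$, and $y_-=\max(-y,0)$. We begin with the upper bound. Its main ingredient is an exponential resolvent estimate in the spirit of Combes and Thomas \cite{CT}.

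\begin{proposition}\label{pup}
Let $0<R<\tau<X_*$, $k\ge1$ and $\gamma>0$. Assume that
\begin{equation}\label{hup}
\int_R^\tau\Big(\sqrt{1+M/k^2}-1\Big)dX\ge R+\gamma.
\end{equation}
Then, for every integer $n\ge1$ and every $Y$ supported in $[0,R]$ with $\|Y\|_\cV\le1$,
$$r_T(Y)\le2^{1/(2n)}k^{-1}+C_{n,\gamma}k^{-2},$$
where $C_{n,\gamma}$ depends only on $n$ and $\gamma$.
\end{proposition}

\begin{proof}
Let $v\in\cN_T$, and put $\tilde v(t)=v(\tau-t)$. Its initial data $(g_0,g_1)$ vanish on $(0,\tau)$, its energy is at most $1$, and
\begin{equation}\label{pair}
\Omega(Y,v)=\langle W_1,\tilde v(\tau)\rangle+\langle W_0,\tilde v_t(\tau)\rangle.
\end{equation}
Let $P(z)=(1-(z/k)^{2n})^2$ and $\chi=P\,\mathbf 1_{[0,k]}$. We split $\tilde v$ into $(1-\chi(\Lambda))\tilde v$ and $\chi(\Lambda)\tilde v$. For $s\ge0$,
$$0\le1-\chi(s)\le\min\{1,2(s/k)^{2n}\}\le2^{1/(2n)}s/k.$$
So the contribution of the first part to (\ref{pair}) is at most
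$$2^{1/(2n)}k^{-1}\big(\|W_1\|\,\|\Lambda\tilde v(\tau)\|+\|\Lambda W_0\|\,\|\tilde v_t(\tau)\|\big)\le2^{1/(2n)}k^{-1}.$$

For the second part, let $|z|=k$, $y\ne0$, and $u=u_z=(A-z^2)^{-1}(g_1-izg_0)$. With $g_\pm=g_1\mp i\Lambda g_0$, we have $\|g_+\|+\|g_-\|\le2$ and
$$2\Lambda u=(\Lambda-z)^{-1}g_++(\Lambda+z)^{-1}g_-,\qquad 2(zu-ig_0)=(\Lambda-z)^{-1}g_+-(\Lambda+z)^{-1}g_-.$$
Hence $\|\Lambda u\|\le1/|y|$ and $\|zu-ig_0\|\le1/|y|$. Since $g_0=0$ on $(0,\tau)$ and $M\geq0$, the function
$$N(X)=\int_0^X\big(|u'|^2+(M+k^2)|u|^2\big)$$
satisfies $N(\tau)\le2/y^2$. On $(0,\tau)$ we have $u''=(M-z^2)u$, and $u(0)=0$. Differentiating both sides, one checks that $\operatorname{Re}(-izu\overline{u'})=yN$ there. Consequently
$$N'\ge2\sqrt{M+k^2}\,|u||u'|\ge2|y|\sqrt{1+M/k^2}\,N.$$
Integrating from $R$ to $\tau$ and using (\ref{hup}), we get
\begin{equation}\label{CT}
k\|u_z\|_{L^2(0,R)}\le N(R)^{1/2}\le\sqrt2\,|y|^{-1}e^{-(\tau+\gamma)|y|}.
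\end{equation}

On the circle $|z|=k$ one has $|P(z)|\le4n^2y^2/k^2$. The spectral theorem and the residue theorem give
$$\chi(\Lambda)\partial_t^j\tilde v(\tau)=\frac1{2\pi}\oint_{|z|=k}P(z)(-iz)^je^{-iz\tau}u_z\,dz,\qquad j=0,1,$$
where the circle is oriented clockwise and the integrals converge absolutely in $L^2(I)$. Since $Y$ is supported in $[0,R]$, (\ref{CT}) bounds the contribution of the second part to (\ref{pair}) by
$$Cn^2k^{-2}\oint_{|z|=k}|y|e^{-\gamma|y|}\,|dz|.$$
The last integral is bounded independently of $k$, because $|y|$ is at least $2/\pi$ times the arc distance from $z$ to $\{-k,k\}$. Lemma \ref{dual} completes the proof.
\end{proof}

The lower bounds use outgoing wave packets. Given $0<R_1<R_2$, fix a real $a\in C_0^\infty(R_1,R_2)$ with $\|a\|=1$, and set
\begin{equation}\label{Yk}
U_k(X)=a(X)e^{ikX},\qquad Y_k=(U_k,-U_k').
\end{equation}
If $M\le M_0$ on $[0,R_2]$, then
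\begin{equation}\label{Ynorm}
\|Y_k\|_\cH\le\sqrt2,\qquad\|Y_k\|^2_\cV=2k^2+O(1),
\end{equation}
where $O(1)$ depends only on $a$ and $M_0$. The next proof is a geometric optics construction whose errors are uniform in time.

\begin{proposition}\label{plow}
Let $\tau+R_2<X_*$. Assume that $M\le M_0$ on $[0,R_2]$, $M\le M_*$ on $[0,\tau+R_2]$, $k\ge\max\{1,\sqrt{2M_*}\}$, and
\begin{equation}\label{hlow}
\int_0^{\tau+R_2}\Big((1-M/k^2)^{-1/2}-1\Big)dX\le R_1.
\end{equation}
Then $r_T(Y_k)\ge\sqrt2\,(1-C\vartheta)$, where $\vartheta=1/k+M_*/k^2$ and $C$ depends only on $a$, $R_1$, $R_2$ and $M_0$.
\end{proposition}

\begin{proof}
On $[0,\tau+R_2]$ define $S$ and $\Gamma$ by $S(0)=\Gamma(0)=0$, $S'=\sqrt{k^2-M}$ and $\Gamma'=k/S'$. By (\ref{hlow}), $X\le\Gamma(X)\le X+R_1$. Therefore, for $0\le t\le\tau$, the function
$$Z(X,t)=a(\Gamma(X)-t)\,e^{i(S(X)-kt)}$$
has compact support in $t<X<t+R_2$. We extend it by zero to $I$. With $a,a',a''$ evaluated at $\Gamma(X)-t$, a direct computation gives
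\begin{align*}
F:=Z_{tt}-Z_{XX}+MZ&=\big[(1-\Gamma'^2)a''-\Gamma''a'-iS''a\big]e^{i(S-kt)},\\
Z_t+Z_X&=\big[(\Gamma'-1)a'+i(S'-k)a\big]e^{i(S-kt)}.
\end{align*}
Since $k^2\ge2M_*$,
$$0\le\Gamma'-1\le\Gamma'^2-1\le2M/k^2,\qquad0\le k-S'\le M/k,\qquad|S''|+|\Gamma''|\le C|M'|/k.$$
Also, (\ref{hlow}) implies $\int_0^{\tau+R_2}M\le2R_1k^2$. The functions $M$ and $|M'|$ are monotone, so each attains its maximum on $[t,t+R_2]$ at the same endpoint for all $t$. It follows that
$$\int_0^\tau\|F(t)\|\,dt\le C\int_0^{\tau+R_2}\Big(\frac M{k^2}+\frac{|M'|}k\Big)dX\le Ck\vartheta,\qquad\|(Z_t+Z_X)(\tau)\|\le Ck\vartheta.$$

Let $v$ be the free solution with $v(\tau)=Z(\tau)$ and $v_t(\tau)=-Z_X(\tau)$. The energy inequality for $v-Z$ yields
$$\|(v-Z)_X(0)\|+\|(v-Z)_t(0)\|\le Ck\vartheta.$$
On $[0,R_2]$ we have $|S-kX|+|\Gamma-X|\le C/k$. Hence $\|(Z_X-Z_t)(0)-2ikU_k\|\le C$, and
\begin{equation}\label{big}
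|\Omega(Y_k,\bar v)|=\Big|\int_IU_k\,\overline{(v_X-v_t)(X,0)}\,dX\Big|\ge2k(1-C\vartheta).
\end{equation}

It remains to bound $v$ at time $T$. Since $\Gamma'\ge1$, we have $\|Z(\tau)\|\le1$ and $\|Z_X(\tau)\|\le k+C$. So $e(v)\le2(k+C)^2+M_*$. Moreover, $|\langle Z_X(\tau),\phi\rangle|\le\|\phi_X\|\le\|\Lambda\phi\|$ for $\phi\in V$. Thus both terms in
$$v(T)=\cos(\tau\Lambda)Z(\tau)-\Lambda^{-1}\sin(\tau\Lambda)Z_X(\tau)$$
have $L^2$ norm at most $1$. Altogether, $\|(v(T),v_t(T))\|_\cV\le\sqrt2\,k(1+C\vartheta)$. After division by this bound, $\bar v$ belongs to $\cN_T$. The conclusion follows from (\ref{big}) and Lemma \ref{dual}.
\end{proof}

The two propositions match. The following theorem is the main result of this section.

\begin{theorem}\label{gen}
Consider a sequence of admissible potentials $M$, times $T=2\tau$ and lengths $R\to R_\infty\in(0,\infty)$, with $\tau+R<X_*$. Put
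$$D=\int_0^{\tau+R}M\,dX,\qquad M_*=\max_{[0,\tau+R]}M.$$
Assume that $\max_{[0,R]}M$ stays bounded, $D\to\infty$ and $M_*/D\to0$. Let $\cR$ be the supremum of $r_T(Y)$ over all $Y$ supported in $[0,R]$ with $\|Y\|_\cV\le1$. Then $\cR^2\sim2R/D$.
\end{theorem}

\begin{proof}
Note that $\tau+R\ge D/M_*\to\infty$. For a fixed $R'>0$, put $k^2=D/(2R')$. Then $k\to\infty$ and $M_*/k^2\to0$.

First let $R'>R_\infty$. Since $D-2RM_*\le\int_R^\tau M\le D$, the integral in (\ref{hup}) tends to $R'$. Proposition \ref{pup} applies with $\gamma=(R'-R_\infty)/2$ and any $n$. It gives $\limsup k\cR\le1$, that is, $\limsup D\cR^2\le2R'$.

Next let $R'<R_\infty$, and choose $R'<R_1<R_2<R_\infty$. The integral in (\ref{hlow}) is at most $(1+o(1))R'$. Proposition \ref{plow} and (\ref{Ynorm}) give $\liminf k\cR\ge1$, that is, $\liminf D\cR^2\ge2R'$. In both cases, let $R'\to R_\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
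For the potential (\ref{M}) we have $R\to\ell$ and $c_\alpha\to1/4$, and $\max_{[0,R]}M=c_\alpha\max\{1,\delta^{\alpha-2}\}$ is bounded. With $\tau'=\tau+R$, one finds $D=c_\alpha\tau'/(1-\beta\tau')$ and
$$\frac{M_*}D=\frac1{\tau'}+|\beta|\quad(\alpha\ge2),\qquad\frac{M_*}D=\frac1{\tau'}+\frac1{X_*-\tau'}\quad(\alpha<2).$$
By hypothesis $M_*/D\to0$. Since $M_*\ge c_\alpha$, also $D\to\infty$. Finally,
$$D\sim\int_0^\tau M\,dX=\frac{2c_\alpha}{4/T+\alpha-2}.$$
Now (\ref{law}) follows from Theorem \ref{gen}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
For $\alpha>2$, we have $M\le c_\alpha$ and $D_\infty:=\int_0^\infty M=2c_\alpha/(\alpha-2)<\infty$. Take $0<R_1<R_2<R$. For large $k$, the hypotheses of Proposition \ref{plow} hold for all $T>0$ at once, with $M_0=M_*=c_\alpha$. By (\ref{Ynorm}), $Y=Y_k$ has the first property when $k$ is large enough.

Now let $\alpha\downarrow2$. Fix $0<R'<R_1<R_2<\ell$ and put $k^2=D_\infty/(2R')$. For $\alpha$ close to $2$, (\ref{hlow}) again holds for all $T$. Hence
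$$\inf_{T>0}\cR_\alpha(T)^2\ge(1-o(1))k^{-2}=(1-o(1))\,4R'(\alpha-2),$$
and we may let $R'\uparrow\ell$. The opposite bound is Theorem \ref{t1} with $T=(\alpha-2)^{-2}$.
\end{proof}

\begin{remark}
The same results locate the threshold on a finer scale. Replace $x^\alpha$, in the equation and in the norms, by $d(x)=x^2\lambda^{-\nu}$, where $\lambda=\log(e/x)$ and $\nu>0$. The substitution $X=\int_x^1d^{-1/2}$, $W=d^{1/4}w$ gives $dX=\lambda^{\nu/2}d\lambda$ and the admissible potential
$$M=\frac{d''}4-\frac{(d')^2}{16d}=\lambda^{-\nu}\Big(\frac14+\frac\nu{2\lambda}+\frac{\nu(3\nu+4)}{16\lambda^2}\Big).$$
By Theorem $\ref{gen}$, as $T\to\infty$, $\cR^2$ is of exact order $T^{-(2-\nu)/(2+\nu)}$ for $\nu<2$, and $\cR^2\sim8\ell(\ell+2)/\log T$ for $\nu=2$. For $\nu>2$ the potential is integrable, so Proposition $\ref{plow}$ gives $\inf_T\cR>0$.
\end{remark}

\section{Cost of controls at the critical exponent}

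In this section $\alpha=2$. Thus $I=(0,\infty)$, $R=\ell$ and $M=m^2$, where $m=1/2$.

First, we pass to frequencies. For real $|\omega|>m$, let $\xi=\sqrt{\omega^2-m^2}$. For $Y=(W_0,W_1)\in\cH$ define, by means of the sine transform,
$$\cF Y(\omega)=\int_0^\infty\frac{\sin\xi X}\xi\,(W_1-i\omega W_0)\,dX.$$
Put
$$\|f\|_*^2=\frac1\pi\int_{|\omega|>m}|f(\omega)|^2\sqrt{1-m^2/\omega^2}\,d\omega.$$
Adding the contributions of $\pm\omega$ and using Plancherel's theorem, we find
$$\|\phi(|\omega|)\cF Y\|_*^2=\|\phi(\Lambda)W_0\|^2+\|\phi(\Lambda)\Lambda^{-1}W_1\|^2$$
for any multiplier $\phi$. In particular,
\begin{equation}\label{norms}
\frac{\|\cF Y\|_*}{\sqrt5}\le\Big\|\frac{\omega\,\cF Y}{\sqrt{1+\omega^2}}\Big\|_*\le\|Y\|_\cH\le\|\cF Y\|_*,\qquad\|\omega\cF Y\|_*\le\|Y\|_\cV.
\end{equation}
Testing (\ref{transp2}) with superpositions of $e^{i\omega t}\xi^{-1}\sin\xi X$ gives
\begin{equation}\label{duh}
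e^{i\omega T}\cF(W(T),W_t(T))=\cF Y+\hat\theta,\qquad\hat\theta(z)=\int_0^Te^{izt}\theta(t)\,dt.
\end{equation}
The values of $\hat\theta$ in the gap $(-m,m)$ affect the cost but do not appear in (\ref{duh}). For $Y\in\cB$, the function $f=\cF Y$ extends to an entire function, and
\begin{equation}\label{f}
|f(z)|\le C(1+|z|)e^{\ell|y|},\qquad\|f\|_{L^2(\R)}\le C,
\end{equation}
where $C$ depends only on $\ell$. The first bound follows from $|\operatorname{Im}\sqrt{z^2-m^2}|\le|y|+m$. The second follows from the first on $[-1,1]$, and from (\ref{norms}) elsewhere.

Next, we construct the extremal function that governs both bounds on the cost. Building such majorants from Schwarz--Christoffel integrals is a classical method of Akhiezer and Levin (see \cite{Lev}).

\begin{lemma}\label{ext}
Let $0\le\kappa<1$ and $\sigma,\mu>0$. There is a function $p:\C\to[0,\sigma\mu B(\kappa)]$, vanishing on $\R\setminus(-\mu,\mu)$, with the following properties.

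\smallskip\noindent
$(1)$ $\displaystyle p(z)\ge\frac{\sigma\mu^2|y|}{2(|z|+\mu)^2}$ for all $z$, and $\displaystyle p(z)\le\frac{\sigma\mu^2|y|}{2(|z|-\mu)^2}$ for $|z|>\mu$.

\smallskip\noindent
$(2)$ If $\kappa>0$, then $\varphi=p+2\sigma\kappa^{-2}y_-$ is subharmonic in $\C$, and $|\varphi(z)-\varphi(z')|\le C_{\kappa,\mu}\,\sigma|z-z'|^{1/2}$ for $|z-z'|\le1$.

\smallskip\noindent
$(3)$ Let $\kappa^2T\le2\sigma$, and let $g$ be entire with $|g(z)|e^{-Ty_-}$ bounded. If $|g|\le1$ on $\R\setminus(-\mu,\mu)$ and $|g|\le e^{\sigma\mu B(\kappa)}$ on $\R$, then $|g(z)|\le e^{p(z)}$ for $y>0$.
\end{lemma}

\begin{proof}
We take $p(z)=\sigma\mu\,p_\kappa(z/\mu)$. Here $p_\kappa$ will be the Poisson extension, to both half-planes, of a nonnegative function that vanishes outside $(-1,1)$ and has maximum $B(\kappa)$ and integral $\pi/2$. Property (1) then follows from the form $|y|/(\pi|z-s|^2)$ of the Poisson kernel.

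For $\kappa=0$, take the boundary function $\frac\pi4\mathbf 1_{(-1,1)}$. In this case (3) is the two-constants theorem.

For $\kappa>0$, put $b=\sqrt{1-\kappa^2}$ and
$$\Phi(z)=\int_1^z\sqrt{\frac{\zeta^2-b^2}{\zeta^2-1}}\,d\zeta\qquad(y\ge0),$$
where the root tends to $1$ at infinity. Let $h=\operatorname{Im}\Phi$ for $y\geq0$, and $h(\bar z)=h(z)$. The boundary values of $\Phi'$ are positive in the interior of $\Sigma=\{\omega\in\R\mid|\omega|\le b\text{ or }|\omega|\ge1\}$, and purely imaginary on $\R\setminus\Sigma$. Therefore
$$\Delta h=2\operatorname{Re}\Phi'(\omega+i0)\,d\omega$$
is a positive measure carried by $\Sigma$. On the real line, $h$ vanishes for $|\omega|\ge1$, is constant on $[-b,b]$, and equals $\int_{|\omega|}^1\sqrt{(s^2-b^2)/(1-s^2)}\,ds$ for $b\le|\omega|\le1$. The substitution $s^2=1-\kappa^2\sin^2\phi$ gives
$$h(0)=\kappa^2B(\kappa),\qquad\int_\R h\,d\omega=2\int_b^1s\sqrt{\frac{s^2-b^2}{1-s^2}}\,ds=\frac\pi2\kappa^2.$$
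Since $\Phi'=1+O(z^{-2})$ at infinity, $h-|y|$ is bounded. It is therefore the Poisson extension of $h|_\R$, and we set $p_\kappa=\kappa^{-2}(h-|y|)$.

Now $\varphi(z)=\sigma\kappa^{-2}(\mu h(z/\mu)-y)$. This proves (2), because $\Phi'$ is bounded apart from inverse square root singularities at $\pm1$. For (3), the function $\log|g|-\varphi$ is bounded above, subharmonic in $\C\setminus\mu\Sigma$, and nonpositive on $\mu\Sigma$. By the extended maximum principle, with $\infty$ as the only exceptional boundary point, it is nonpositive everywhere.
\end{proof}

In the next two propositions, $\eps^2T\to t_0\in(16\ell,\infty]$ and $\kappa_0=\sqrt{16\ell/t_0}$, unless stated otherwise.

\begin{proposition}\label{clow}
One has $\liminf_{\eps\to0}\eps^2\log K(\eps,T)\ge4\ell B(\kappa_0)$. For an arbitrary function $T(\eps)>0$, the same inequality holds with $\kappa_0=0$.
\end{proposition}

\begin{proof}
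Suppose that $K(\eps,T)<e^{c_0/\eps^2}$ along a sequence $\eps\to0$, where $0<c_0<4\ell B(\kappa_0)$. Take $\kappa=0$ if $\kappa_0=0$, and $\kappa$ slightly below $\kappa_0$ otherwise. Then take $\ell_0$ slightly below $\ell$, and put $\sigma=8\ell_0\eps^{-2}$. These choices can be made so that
$$c_0<4\ell_0B(\kappa),\qquad\kappa^2T\le2\sigma\quad\text{for small }\eps.$$
When $\kappa=0$, nothing is required of $T$. Choose $\ell_1\in(\ell_0,\ell)$ and $c\in(0,1)$ with $\ell_0<c^2\ell_1$. Let $k=c/\eps$, and let $Y_k$ be the packet (\ref{Yk}) with $a\in C_0^\infty(\ell_1,\ell)$.

By our assumption and (\ref{Ynorm}), there are controls $\theta$ for $Y_k$ such that
\begin{equation}\label{contr}
\|\theta\|_{L^2}\le Cke^{c_0/\eps^2}\le e^{\sigma mB(\kappa)},\qquad\limsup\|(W(T),W_t(T))\|_\cH^2\le2c^2.
\end{equation}
Put $g=\hat\theta$. By (\ref{Ynorm}), (\ref{norms}) and (\ref{duh}), $\|g\|_*\le C$. After passing to a subsequence, the functions $g(k+s)\mathbf 1_{\{|s|<\sqrt k\}}$ converge weakly in $L^2(\R)$ to some $g_\infty$.

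Let $\psi(z)=\int a(X)e^{izX}dX$, so that $\|\psi\|^2_{L^2(\R)}=2\pi$. Integration by parts gives
$$\cF Y_k(\omega)=\int U_k(X)\Big(\cos\xi X-i\frac\omega\xi\sin\xi X\Big)dX.$$
Hence $\cF Y_k(k+s)\to\overline{\psi(s)}$ locally uniformly in $s\in\R$. From (\ref{norms}), (\ref{duh}), (\ref{contr}) and weak lower semicontinuity, we obtain
\begin{equation}\label{wl}
\|\bar\psi+g_\infty\|_{L^2(\R)}^2\le2\pi c^2<\|\bar\psi\|^2_{L^2(\R)}.
\end{equation}
We show that $\int_\R g_\infty\psi\,ds=0$. This says that $g_\infty$ is orthogonal to $\bar\psi$, which contradicts (\ref{wl}).

Let $\eta>0$ be so small that $\mu=m+2\eta$ satisfies $4\mu^2\ell_0<c^2\ell_1$. Put
$$g^\eta(z)=\frac1{2\eta}\int_{-\eta}^\eta g(z+s)\,ds.$$
By the Cauchy--Schwarz inequality, $|g^\eta|\le C_\eta$ on $\R\setminus(-\mu,\mu)$ and $|g^\eta|\le C_\eta\|\theta\|_{L^2}$ on $\R$, with $C_\eta$ independent of $\eps$. Apply parts (3) and (1) of Lemma \ref{ext} to $g^\eta/C_\eta$. For $|z|\le\sqrt k$, $y>0$ and small $\eps$, this gives
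$$|g^\eta(k+z)|\le C_\eta\exp\Big(\frac{\sigma\mu^2y}{2(k-\sqrt k-\mu)^2}\Big)\le C_\eta e^{\ell_1y},$$
because the coefficient of $y$ tends to $4\mu^2\ell_0/c^2$. On the other hand, $|\psi(z)|\le C(1+|z|)^{-2}e^{-\ell_1y}$ for $y\ge0$. Cauchy's theorem on the upper half-disc of radius $\sqrt k$ yields
$$\Big|\int_{-\sqrt k}^{\sqrt k}g^\eta(k+s)\psi(s)\,ds\Big|\le C'_\eta k^{-1/2}.$$
The functions $g^\eta(k+s)\mathbf 1_{\{|s|<\sqrt k\}}$ are bounded in $L^2(\R)$ and converge pointwise, hence weakly, to the corresponding average $g_\infty^\eta$ of $g_\infty$. So $\int_\R g_\infty^\eta\psi\,ds=0$. Letting $\eta\to0$ finishes the proof.
\end{proof}

For the upper bound we build one causal filter that serves all data in $\cB$. The idea that a spectral gap allows prediction by causal filters appears in \cite{Dok}. To reach the optimal constant we use the following known result.

\begin{lemma}[{\cite[Theorem 4.4.2]{H}}]\label{hor}
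Let $\varphi$ be subharmonic in $\C$, and let $\int_\C|g|^2e^{-2\varphi}<\infty$. Then the equation $\bar\partial u=g$ has a solution with
$$\int_\C|u|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int_\C|g|^2e^{-2\varphi}.$$
\end{lemma}

\begin{proposition}\label{cup}
One has $\limsup_{\eps\to0}\eps^2\log K(\eps,T)\le4\ell B(\kappa_0)$.
\end{proposition}

\begin{proof}
Fix $\kappa\in(\kappa_0,1)$. Then fix $\ell'>\ell$ and $0<c<c'<1$ such that $16\ell'/(c\kappa)^2<t_0$. Put $k=1/(c\eps)$ and $\sigma=8\ell'k^2$, and take $\varphi$ from Lemma \ref{ext} with $\mu=m$. Below, $\eps$ is small and $C$ is independent of $\eps$. With $\gamma=(\ell'-\ell)/2$, part (1) of that lemma gives
\begin{equation}\label{gain}
\varphi(z)\ge\frac{\ell'k^2|y|}{(k+m)^2}\ge(\ell+\gamma)|y|\qquad\text{for }|z|\le k.
\end{equation}

Choose $\chi_0\in C_0^\infty(-1,1)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-c',c']$. Set
$$\chi(\omega+iy)=\zeta(y)\sum_{j=0}^{12}\chi_0^{(j)}(\omega)\frac{(iy)^j}{j!},$$
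where $\zeta$ is a smooth cutoff, equal to $1$ near $0$, and so narrow that $\chi$ is supported in the unit disc. Then $|\bar\partial\chi|\le C|y|^{12}$. The function $g=e^{-i\ell z}\bar\partial[\chi(z/k)]$ is supported in $|z|\le k$, and (\ref{gain}) gives
$$|g|\le Ck^{-13}|y|^{12}e^{\ell|y|}\le Ck^{-13}e^\varphi.$$
By Lemma \ref{hor}, $\bar\partial u=g$ has a solution with
$$\int_\C|u|^2e^{-2\varphi}(1+|z|^2)^{-2}\le Ck^{-24}.$$
It is smooth, since $g$ is. On the disc $D_r$ of centre $z$ and radius $r$, the Cauchy--Pompeiu formula gives
$$|u(z)|\le C\Big(r^{-1}\|u\|_{L^2(D_r)}+r\sup_{D_r}|g|\Big).$$
For $r=k^{-4}$, the oscillation of $\varphi$ on $D_r$ is bounded, by part (2) of Lemma \ref{ext}. Hence
\begin{equation}\label{u}
|u(z)|\le Ck^{-8}(1+|z|^2)e^{\varphi(z)}.
\end{equation}

Let $E(z)=\big(\int_0^1e^{isz/k^3}ds\big)^2$. Then $(1+|z|^2)|E(z)|\le5k^6e^{y_-}$ in $\C$, and $|E(\omega)-1|\le|\omega|/k^3$ on $\R$. The function
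$$G(z)=\big(\chi(z/k)-e^{i\ell z}u(z)\big)E(z)$$
is entire, and (\ref{u}) gives
\begin{equation}\label{G}
|G(z)-\chi(z/k)E(z)|\le Ck^{-2}e^{-\ell y+\varphi(z)+y_-}.
\end{equation}
On the real line, it follows that
\begin{equation}\label{Greal}
|G(\omega)|\le Ce^{\sigma mB(\kappa)}\quad(\omega\in\R),\qquad|G(\omega)-\chi_0(\omega/k)|\le Ck^{-2}\quad(|\omega|\ge m).
\end{equation}

Now let $Y\in\cB$ and $f=\cF Y$. By (\ref{f}), (\ref{G}) and (\ref{Greal}), the entire function $Gf$ belongs to $L^2(\R)$ and satisfies
$$|G(z)f(z)|\le C_k(1+|z|)e^{T'y_-},\qquad T'=2\sigma\kappa^{-2}+2\ell+1.$$
Since $\eps^2T'\to16\ell'/(c\kappa)^2<t_0$, we have $T'\le T$. By the Paley--Wiener theorem, $-Gf=\hat\theta$ for some $\theta\in L^2(0,T)$, and $\|\theta\|_{L^2}\le Ce^{\sigma mB(\kappa)}$. By (\ref{norms}), (\ref{duh}) and (\ref{Greal}), this control gives
$$\|(W(T),W_t(T))\|_\cH\le\|(1-G)f\|_*\le\frac{\|\omega f\|_*}{c'k}+Ck^{-2}\le\frac c{c'}\eps+C\eps^2\le\eps.$$
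Thus $\limsup\eps^2\log K(\eps,T)\le4\ell'B(\kappa)/c^2$. Finally, let $\ell'\downarrow\ell$ and $c\uparrow1$, and then $\kappa\downarrow\kappa_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
If $t_0<16\ell$, Theorem \ref{t1} gives $\cR_2(T)>\eps$ for small $\eps$, which proves (1). Part (2) is the combination of Propositions \ref{clow} and \ref{cup}. For (3), recall that $4B(0)=\pi$. The lower bound is the second assertion of Proposition \ref{clow}, and the upper bound is (2) with $T=\eps^{-3}$.
\end{proof}

\begin{remark}
Theorem $\ref{t2}$ does not cover $t_0=16\ell$, where the finiteness of the cost depends on lower-order terms in $\cR_2(T)$. We have also not determined the cost in the transition regime of Theorem $\ref{t1}$ when $\alpha\ne2$.
\end{remark}

\end{document}
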